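\documentclass[a4paper, journal, twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ds}{\mathcal{D}_s}
\newcommand{\Dc}{\mathcal{D}_c}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Failure Threshold of Corrupted Sensing: A Proof by Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{ZLL}, Zhang, Liu and Lei used Gordon's comparison inequality to locate the number of measurements below which constrained convex recovery from corrupted data is likely to fail. This paper gives a direct proof of their theorem, with the same threshold and the same probability. If recovery succeeds, then finitely many explicit random cones cover the whole space, and symmetry bounds the expected Gaussian measure of each one. Apart from elementary convexity, the only result we quote is Pr\'ekopa's theorem on log-concave marginals. The argument also removes the assumption that the tangent cones are closed.
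\end{abstract}

\section{Introduction}

In corrupted sensing, one observes
\begin{equation}\label{model}
y=\Psi x^\star+v^\star ,
\end{equation}
where $\Psi\in\R^{m\times n}$ is a known matrix of independent $N(0,1)$ entries. Both the signal $x^\star\in\R^n$ and the corruption $v^\star\in\R^m$ are to be reconstructed.

Suppose that convex functions $f$ and $g$ measure the complexity of the signal and of the corruption. Depending on whether $g(v^\star)$ or $f(x^\star)$ is known, one solves
\begin{equation}\label{P1}
\min f(x)\quad\text{s.t. } y=\Psi x+v,\quad g(v)\le g(v^\star),
\end{equation}
or
\begin{equation}\label{P2}
\min g(v)\quad\text{s.t. } y=\Psi x+v,\quad f(x)\le f(x^\star).
\end{equation}
A program \emph{succeeds} if $(x^\star,v^\star)$ is its unique solution, and \emph{fails} otherwise.

In \cite{FM}, Foygel and Mackey showed that these programs are likely to succeed once $m$ exceeds a certain geometric threshold. Zhang, Liu and Lei \cite{ZLL} proved the matching failure theorem, and so established a sharp phase transition. Their proof rests on Gordon's min--max comparison theorem \cite{Gordon}, as do the later treatments in \cite{SCL,HR}.

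In this paper, we prove the failure theorem without comparing Gaussian processes and without a kinematic formula. The idea is that successful recovery makes a certain quadratic program solvable for every linear term. Sorting the linear terms by the face on which the solution lies gives a covering of the space, and a union bound shows that such a covering is unlikely.

\section{Preliminaries}

This section fixes the notation needed to state the theorem.

We write $\|\cdot\|$ for the Euclidean norm, $S^{k-1}$ for the unit sphere of $\R^k$, $\gamma$ for the standard Gaussian measure, and $h$ for a random vector with law $\gamma$. A nonempty bounded set $X$ has Gaussian width
$$
\omega(X)=\E\sup_{u\in X}\langle h,u\rangle\ \ge 0,
$$
and we set $\omega(\emptyset)=0$. The tangent cones of the signal and the corruption are
\begin{align*}
\Ds&=\{a: f(x^\star+\eta a)\le f(x^\star)\text{ for some }\eta>0\},\\
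\Dc&=\{b: g(v^\star+\eta b)\le g(v^\star)\text{ for some }\eta>0\}.
\end{align*}
They are convex cones, since $f$ and $g$ are convex.

\section{Main Results}

We now state the theorem and compare its proof with earlier work.

\begin{theorem}[Failure below the threshold]\label{main}
Let $t\ge0$, and suppose that
\begin{equation}\label{hyp}
\sqrt m<\sqrt{\omega^2(\Ds\cap S^{n-1})+\omega^2(\Dc\cap S^{m-1})}-t .
\end{equation}
Then both \eqref{P1} and \eqref{P2} fail on an event of probability at least $1-\exp(-t^2/2)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:A}.
\end{proof}

\begin{remark}[Strength of the statement]
This is Theorem 1 of \cite{ZLL} without the hypothesis that $\Ds$ and $\Dc$ are closed. Moreover, the only property of $\Psi$ that we use is that $V^{T}\Psi U$ has the same law as $\Psi$ for all fixed orthogonal $U$ and $V$. The same proof therefore covers a uniformly random orthogonal $\Psi$, which is the demixing model of \cite{ALMT}.
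\end{remark}

\begin{remark}[Proofs by Gaussian comparison]
The proof in \cite{ZLL} passes to the polar cones and reduces the problem to a min--max of a Gaussian process. It then applies Gordon's inequality, an inequality between the widths of a cone and its polar, a Lipschitz estimate, and Gaussian concentration. Sun, Cui and Liu \cite{SCL} use Gordon's theorem to obtain the probability $1-2\exp(-t^2/4)$. Han and Ren \cite{HR} use its convex form to obtain a statement for general cones with an unspecified constant. Such arguments can be written compactly, but the comparison theorem then carries the proof. We use none of the tools just listed, and the randomness of $\Psi$ enters through a single symmetry.
\end{remark}

\begin{remark}[Proofs by integral geometry]
The closest approach to ours is that of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. For a uniformly random subspace, they obtain the inequality of Lemma \ref{cover} below from the conic kinematic formula and an interlacing inequality for intrinsic volumes. The null space of $[\Psi\ \ I]$ is not uniformly distributed, so that route would also need formulas for linear images of cones, such as those in \cite{Amelunxen,GKZ}. Our contribution is the covering argument, which yields the required inequality directly.
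\end{remark}

\begin{remark}[Sources of the ideas]
The partition into cells used below is classical \cite{McMullen}. The covering sets are the images of these cells under Robinson's normal map \cite{Robinson}; for an orthant they are the complementary cones of linear complementarity theory. Amelunxen and B\"urgisser \cite{AB} related the solutions of random conic programs to intrinsic volumes. Averaging over the orthogonal group of the span of a face appears in the proof of the kinematic formula by Amelunxen and Lotz \cite{AL}.

The bound \eqref{mgf} behind Lemma \ref{tail} is due to McCoy and Tropp \cite{MT}; see \cite{FMP} for further tail bounds. We reprove it in a few lines. The device of applying Pr\'ekopa's theorem jointly in the point and a scale parameter is adapted from Fradelizi, Madiman and Wang \cite{FMW}, whose result was applied to Euclidean intrinsic volumes in \cite{LMNPT}.
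\end{remark}

\section{Conclusion}

We have derived the failure theorem of \cite{ZLL} from a first-order optimality condition, orthogonal invariance, and Pr\'ekopa's theorem. The proof shows why $m$ is the critical quantity: a matrix with $m$ rows cannot be injective on a face of dimension greater than $m$, so such faces contribute nothing to the covering. Combined with the success theorem of \cite{FM}, this gives the phase transition for \eqref{P1} and \eqref{P2}.

\appendices

\section{Proof of Main Results}\label{app:A}

We begin with a geometric condition for failure, then state the tools, and finally deduce Theorem \ref{main}. Throughout, $d=n+m$ and $A=[\Psi\ \ I]\in\R^{m\times d}$.

\subsection{Sufficient Condition for Failure}

\begin{lemma}\label{failure}
If $\ker A$ contains a nonzero $(a,b)\in\Ds\times\Dc$, then \eqref{P1} and \eqref{P2} both fail.
\end{lemma}

\begin{proof}
By convexity, $f(x^\star+\eta a)\le f(x^\star)$ and $g(v^\star+\eta b)\le g(v^\star)$ for all small $\eta>0$. Since $\Psi a+b=0$, the pair $(x^\star+\eta a,v^\star+\eta b)$ is a second feasible point of either program, and its objective value is no larger.
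\end{proof}

\subsection{Other Useful Tools}

Let $T$ be a polyhedral cone, that is, a convex cone generated by finitely many vectors. The relative interiors $\ri F$ of its finitely many nonempty faces $F$ partition $T$. At every point of $\ri F$, the normal cone of $T$ is
$$
N_F=\{w\in F^\perp:\langle w,u\rangle\le0\text{ for all }u\in T\}.
$$
Thus, for a differentiable convex function $q$ and $u\in\ri F$, the first-order optimality condition reads
\begin{equation}\label{opt}
u\text{ minimizes }q\text{ on }T\iff-\nabla q(u)\in N_F .
\end{equation}

Let $\Pi z$ be the point of $T$ nearest to $z$, and let $P_F$ be the orthogonal projector onto $\spn F$. Taking $q(u)=\frac12\|u-z\|^2$ in \eqref{opt} shows that the \emph{cells}
$$
R_F=\ri F+N_F
$$
partition the space, and that $\Pi z=P_Fz$ and $z-\Pi z\in N_F$ for $z\in R_F$. In particular,
\begin{equation}\label{proj}
\langle z,\Pi z\rangle=\|\Pi z\|^2,\qquad
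\langle z,u\rangle\le\langle\Pi z,u\rangle\quad(u\in T).
\end{equation}
The statistical dimension of $T$ is $\delta(T)=\E\|\Pi h\|^2$.

\begin{lemma}[Covering bound]\label{cover}
Let $T=C_s\times C_c$, where $C_s\subset\R^n$ and $C_c\subset\R^m$ are polyhedral cones. Then
$$
\P\big\{T\cap\ker A=\{0\}\big\}\le\sum_{\dim F\le m}\gamma(R_F).
$$
\end{lemma}

\begin{lemma}[Mass of the low-dimensional faces]\label{tail}
If $T\subset\R^d$ is a polyhedral cone and $\delta=\delta(T)>m$, then
$$
\sum_{\dim F\le m}\gamma(R_F)\le\exp\Big(-\tfrac12\big(\sqrt\delta-\sqrt m\big)^2\Big).
$$
\end{lemma}

These lemmas are proved in Appendices \ref{app:B} and \ref{app:C}. The second proof uses the following classical fact.

\begin{lemma}[Pr\'ekopa's theorem, \cite{Prekopa}]\label{prekopa}
Let $W:\R^d\times(0,\infty)\to\R$ be convex, and suppose that $\int e^{-W(z,\tau)}\,dz$ is finite for every $\tau>0$. Then the logarithm of this integral is a concave function of $\tau$.
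\end{lemma}

\subsection{Proof of Main Results}

Choose finite $\varepsilon$-nets $X_s\subset\Ds\cap S^{n-1}$ and $X_c\subset\Dc\cap S^{m-1}$. Passing to the nets lowers each width by at most $\varepsilon\sqrt d$. Since \eqref{hyp} is strict, for small $\varepsilon$ we still have
$$
\sqrt m+t<\sqrt{\omega^2(X_s)+\omega^2(X_c)} .
$$
Let $C_s\subset\Ds$ and $C_c\subset\Dc$ be the convex cones generated by the nets, and put $T=C_s\times C_c$. By \eqref{proj} and the Cauchy--Schwarz inequality, $\omega^2(X_s)\le\delta(C_s)$ and $\omega^2(X_c)\le\delta(C_c)$. Projection onto a product acts on each factor separately, so
$$
\delta(T)=\delta(C_s)+\delta(C_c)>(\sqrt m+t)^2 .
$$
Lemmas \ref{cover} and \ref{tail} now give
$$
\P\big\{T\cap\ker A=\{0\}\big\}\le\exp(-t^2/2).
$$
Outside this event, both programs fail by Lemma \ref{failure}. \qed

\section{Proof of Lemma \ref{cover}}\label{app:B}

\textbf{Covering.} For each face $F$ of $T$, define the $d\times d$ matrix
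$$
M_F=A^TAP_F+(I-P_F).
$$
Suppose that $T\cap\ker A=\{0\}$. By compactness, $\|Au\|\ge c\|u\|$ on $T$ for some $c>0$. Hence, for every $z\in\R^d$, the function
$$
q(u)=\tfrac12\|Au\|^2-\langle z,u\rangle
$$
attains its minimum on $T$, say at $u\in\ri F$. By \eqref{opt}, there is $w\in N_F$ with
$$
z=A^TAu+w=M_F(u+w).
$$
So the sets $M_FR_F$ cover $\R^d$, and their Gaussian measures sum to at least one. Taking expectations,
$$
\P\big\{T\cap\ker A=\{0\}\big\}\le\sum_F\E\,\gamma(M_FR_F).
$$
If $\dim F>m$, then $A$ annihilates a nonzero vector of $\spn F$. So does $M_F$, and therefore $\gamma(M_FR_F)=0$. It remains to show that every face satisfies
\begin{equation}\label{sym}
\E\,\gamma(M_FR_F)\le\gamma(R_F).
\end{equation}

\textbf{Symmetry.} Write $F=F_s\times F_c$, where $F_s$ and $F_c$ are faces of $C_s$ and $C_c$. Split $\R^d$ into the orthogonal blocks
$$
\spn F_s,\ F_s^\perp\subset\R^n,\qquad \spn F_c,\ F_c^\perp\subset\R^m,
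$$
ignoring blocks of dimension zero. A vector lies in $R_F$ exactly when its components lie in $\ri F_s$, $N_{F_s}$, $\ri F_c$ and $N_{F_c}$, respectively. This depends only on the directions of the components.

Let $Q$ be independent of $\Psi$ and act on the blocks by independent, uniformly distributed orthogonal maps. If all components of a fixed vector $p$ are nonzero, then the components of $Q^Tp$ have independent uniform directions, just as those of $h$ do. Thus
\begin{equation}\label{dir}
\P\{p\in QR_F\}=\gamma(R_F)\quad\text{for almost every }p\in\R^d.
\end{equation}

The matrix $Q$ commutes with $P_F$ and has the form $\operatorname{diag}(U,V)$, with $U$ and $V$ orthogonal on $\R^n$ and $\R^m$. Moreover,
$$
AQ=V\,[\,V^T\Psi U\ \ I\,],
$$
and $V^T\Psi U$ has the law of $\Psi$. Hence $Q^TA^TAQ$ has the law of $A^TA$, and $Q^TM_FQ$ has the law of $M_F$. Since $\gamma$ is orthogonally invariant,
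$$
\E\,\gamma(M_FR_F)=\E\,\gamma(M_FQR_F).
$$
Now fix $\Psi$. If $M_F$ is singular, then $\gamma(M_FQR_F)=0$. Otherwise, Fubini's theorem and \eqref{dir} give
\begin{align*}
\E_Q\,\gamma(M_FQR_F)&=\int\P_Q\{M_F^{-1}z\in QR_F\}\,d\gamma(z)\\
&=\gamma(R_F).
\end{align*}
This proves \eqref{sym}. \qed

\section{Proof of Lemma \ref{tail}}\label{app:C}

For $\tau>0$, put
$$
Z(\tau)=\int_{\R^d}\exp\Big(-\frac{\|\Pi z\|^2}{2\tau}-\frac{\|z-\Pi z\|^2}{2}\Big)\frac{dz}{(2\pi)^{d/2}} .
$$
On $R_F$ we have $\Pi=P_F$, and scaling $\spn F$ by $\sqrt\tau$ while fixing $F^\perp$ maps $R_F$ onto itself. This change of variables gives
\begin{equation}\label{gen}
Z(\tau)=\sum_F\tau^{(\dim F)/2}\,\gamma(R_F).
\end{equation}

The squared distance $\|z-\Pi z\|^2$ to the convex set $T$ is convex in $z$. By \eqref{proj},
$$
\frac{\|\Pi z\|^2}{2\tau}=\max_{u\in T}\Big(\langle z,u\rangle-\frac\tau2\|u\|^2\Big),
$$
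with the maximum attained at $u=\Pi z/\tau$. This is a maximum of linear functions of $(z,\tau)$, so it is jointly convex. By Lemma \ref{prekopa}, $\log Z$ is concave, and so lies below its tangent at $\tau=1$. We have $Z(1)=1$, and differentiation under the integral gives $Z'(1)=\delta/2$. Therefore
\begin{equation}\label{mgf}
Z(\tau)\le e^{(\tau-1)\delta/2}.
\end{equation}

Take $\tau=m/\delta<1$. By \eqref{gen}, \eqref{mgf} and $\log s\le s-1$,
\begin{align*}
\sum_{\dim F\le m}\gamma(R_F)&\le\tau^{-m/2}Z(\tau)\\
&\le\exp\Big(m\log\sqrt{\delta/m}+\frac{m-\delta}{2}\Big)\\
&\le\exp\Big(\sqrt{m\delta}-\frac{m+\delta}{2}\Big).
\end{align*}
The last exponent equals $-\frac12(\sqrt\delta-\sqrt m)^2$. \qed

\end{document}
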